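# The Gap of Convex Relaxations for Appointment Scheduling with Nonlinear Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ge, Wan, Wang and Zhang [2011] gave a convex relaxation of stochastic appointment scheduling that is exact under a condition on the slopes of the costs. We ask how much it loses when the condition fails. We determine its worst-case gap for all convex non-decreasing costs, and we do the same for a stronger relaxation, which we prove is the convex envelope of the cost of a scenario. For the sum of squared idle and waiting times, the two gaps increase with the number of jobs to the golden ratio and to 4/3. For explicitly listed, possibly correlated scenarios and piecewise linear costs, a linear program achieves an approximation ratio equal to the gap. This is optimal as a function of the gap: for each rational ρ > 1, any smaller constant ratio is NP-hard on instances with gap at most ρ. For the same input, when all jobs share fixed, nonzero, convex piecewise linear costs, the slope condition is exactly the boundary of polynomial solvability unless P = NP.

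**Subject Classifications:** Scheduling; Stochastic Programming; Convex Relaxation; Approximation Algorithms

**Area of Review:** Optimization

## 1 Introduction

A processor serves jobs of random duration in a fixed order, and each job receives an appointment time in advance. Finishing before the next appointment causes idling and an underage cost. Finishing after it causes waiting and an overage cost. We seek appointment times of least expected cost.

In clinics and operating rooms these costs are often nonlinear. One long delay is worse than several short ones, and a very short delay may not matter at all. Ge et al. [2011] treat convex piecewise linear costs through a relaxation in which the processor sees all durations and may postpone any job. They prove that it is exact when

$$\bar u_{i+1}\le \underline u_i+\underline o_i,\qquad i=1,\dots,n-1. \tag{1}$$

Here underlines and bars denote the smallest and largest slopes of the underage costs $u_i$ and overage costs $o_i$. Condition (1) excludes squared costs, and costs with grace periods for both idling and waiting. Ge et al. suggest, without a bound, that the relaxation remains useful when (1) fails.

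This note determines how good the relaxation is in that case, and whether anything does better.

- Ge et al. convexify the problem by dropping a complementarity constraint. We show that a change in the objective turns their relaxation into the exact convex envelope of each scenario's cost. This holds for all continuous non-decreasing costs (Theorem 1).

- Ge et al. give a sufficient condition for the absence of a gap. We give a formula for the gap of both relaxations (Theorem 2). The worst case is always a single idle period or a single wait. For the sum of squared idle and waiting times over listed scenarios, one convex quadratic program yields a 4/3-approximation.

- We prove a matching lower bound. On listed scenarios and piecewise linear costs with gap at most a rational $\rho>1$, the ratio $\rho$ is achievable and $\rho-\epsilon$ is NP-hard (Theorem 3).

- For listed scenarios, we classify every fixed pair of nonzero convex piecewise linear costs shared by all jobs (Theorem 4). Unless P = NP, the relaxation is exact whenever any polynomial algorithm is, and it has a constant ratio whenever any polynomial algorithm does. In the remaining case, deciding whether the optimal cost is zero is equivalent to solving mean-payoff games (Theorem 5).

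Section 2 sets up the model and computes the envelope. Section 3 determines the gaps, Section 4 proves the complexity results, and Section 5 discusses their limits.

We first place the results in the literature. The two-stage formulation goes back to Denton and Gupta [2003]. Begen and Queyranne [2011] solve the linear case under a monotonicity assumption that implies (1). The closest guarantee without such an assumption that we know is the 2-approximation of Schulz and Udwani [2019]. It concerns the worst case over a box of durations rather than the expected cost.

Quadratic costs are studied by Kemper et al. [2014], who set appointments one at a time. They also appear, together with grace periods, in Jafarnia-Jahromi and Jain [2017]. Theorem 1 of that preprint asserts convexity for such costs, but the example in Section 2 shows that this fails.

Replacing a two-branch cost by its convex hull is standard in disjunctive programming (Ceria and Soares [1999]). The point of Theorem 1 is that doing so job by job gives the hull of the whole cost. The dual polytope in Section 4 is familiar from robust appointment scheduling (Mak et al. [2015]), and our inapproximability results rest on a theorem of Feldman et al. [2012].

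## 2 The Model and the Convex Envelope

There are $n$ jobs with durations $p_i(\omega)\ge0$, $\omega\in\Omega$. A schedule consists of $A_1=0$ and real numbers $A_2,\dots,A_{n+1}$. Completion times satisfy $C_0=0$ and $C_i=\max(C_{i-1},A_i)+p_i$.

**Assumption 1.** The set $\Omega$ is finite. In statements about running time, its scenarios are listed explicitly, with rational durations and probabilities written in binary.

**Assumption 2.** The functions $u_i,o_i:\mathbb R_+\to\mathbb R_+$ are continuous and non-decreasing, and vanish at 0.

Both assumptions hold throughout. The first covers the sampled problem of Ge et al. A piecewise linear function will always have finitely many pieces, integer break points and rational slopes.

Let $I_i=(A_{i+1}-C_i)^+$ and $W_i=(C_i-A_{i+1})^+$, and define the slack $z_i=A_{i+1}-A_i-p_i$. With $W_0=0$, the pair $(I,W)$ is the unique solution of

$$I_i-W_i+W_{i-1}=z_i,\qquad I_i,W_i\ge0,\qquad i=1,\dots,n, \tag{2}$$

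that satisfies $I_iW_i=0$ for all $i$. We write $f(z)=\sum_i[u_i(I_i)+o_i(W_i)]$ for its cost. The problem is

$$\text{(P)}\qquad \mathrm{OPT}=\inf_A\ \mathbb E_\omega f(z(A,\omega)).$$

Convex costs need not make $f$ convex. For $n=2$ and $u_i(x)=o_i(x)=x^2$, we have $f(-1,2)=2$, $f(0,2)=4$ and $f(1,2)=5$.

For convex costs, the relaxation of Ge et al., written in these variables, replaces $f$ by

$$F(z)=\inf\Big\{\sum_i [u_i(I_i)+o_i(W_i)] : (I,W)\text{ satisfies (2)}\Big\}.$$

We use $F$ only for convex costs.

To strengthen it, write $\phi^*(\alpha)=\sup_{x\ge0}(\alpha x-\phi(x))$ for a cost function $\phi$. This conjugate is non-decreasing and vanishes for $\alpha\le0$. The biconjugate $\phi^{**}$ is the convex envelope of $\phi$.

Consider the function equal to $u_i(v)$ at $(v,0)$, to $o_i(w)$ at $(0,w)$, and to $+\infty$ off these two half-axes. Its conjugate is $\max\{u_i^*(\alpha),o_i^*(\beta)\}$, so its closed convex envelope is

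$$c_i(v,w)=\sup_{\alpha,\beta\ge0}\big[\alpha v+\beta w-\max\{u_i^*(\alpha),o_i^*(\beta)\}\big],\qquad v,w\ge0.$$

The function $c_i$ is nonnegative and non-decreasing, with $c_i(v,0)=u_i^{**}(v)$ and $c_i(0,w)=o_i^{**}(w)$. It is finite because $c_i(v,w)\le\frac12[u_i(2v)+o_i(2w)]$. Define

$$H(z)=\inf\Big\{\sum_i c_i(I_i,W_i):(I,W)\text{ satisfies (2)}\Big\}.$$

**Theorem 1.** $H$ is the largest convex function on $\mathbb R^n$ that lies below $f$.

**Proof.** For $y\in\mathbb R^n$, always put $y_{n+1}=0$. Under (2),

$$y\cdot z=\sum_i\big[y_iI_i+(y_{i+1}-y_i)W_i\big]. \tag{3}$$

Equations (2) give a bijection between vectors $z\in\mathbb R^n$ and nonnegative pairs $(I,W)$ with all $I_iW_i=0$. The supremum defining $f^*$ therefore separates over the jobs:

$$f^*(y)=\sum_i\max\{u_i^*(y_i),\,o_i^*(y_{i+1}-y_i)\}.$$

By (3), we also have $H^*(y)=\sum_i c_i^*(y_i,y_{i+1}-y_i)$, which is the same sum. Since $H$ is finite and convex, $H=H^{**}=f^{**}$. □

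For example, let $u_i(x)=ax^s$ and $o_i(x)=bx^s$ with $a,b>0$ and $s>1$. Then

$$c_i(v,w)=a(v+rw)^s,\qquad r=(b/a)^{1/s}. \tag{4}$$

Indeed, this function is convex, has the right values on the axes, and is constant on each segment from $(t,0)$ to $(0,t/r)$. For squared costs, $H$ thus charges $(I_i+W_i)^2$ where $F$ charges $I_i^2+W_i^2$.

## 3 The Exact Gap and an Approximation Algorithm

We treat both relaxations together. Let $R$ be $H$ or $F$, and let $k_i(v,w)$ be $c_i(v,w)$ or $u_i(v)+o_i(w)$ accordingly. By (3),

$$R^*(y)=\sum_i\kappa_i(y_i,y_{i+1}-y_i), \tag{5}$$

where $\kappa_i(\alpha,\beta)$ is the maximum of $u_i^*(\alpha)$ and $o_i^*(\beta)$ for $H$, and their sum for $F$.

A relaxation can spread an idle period of length $x$ after job $i$ over the earlier jobs, at the price of making them wait. The least cost of doing so is

$$\hat u_i(x)=\min_{0=d_0\le d_1\le\dots\le d_{i-1}\le x}\Big\{k_i(x-d_{i-1},0)+\sum_{j=1}^{i-1}k_j(d_j-d_{j-1},d_j)\Big\}. \tag{6}$$

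With the conventions $0/0=1$ and $t/0=\infty$ for $t>0$, define

$$\rho_R=\max_i\ \sup_{x>0}\ \max\Big\{\frac{u_i(x)}{\hat u_i(x)},\ \frac{o_i(x)}{o_i^{**}(x)}\Big\}.$$

The second ratio equals 1 when $o_i$ is convex.

**Theorem 2.** We have $\sup_z f(z)/R(z)=\rho_R$. If all costs are positive on $(0,\infty)$, then $\rho_R$ is also the supremum, over duration distributions, of $\mathrm{OPT}/\inf_A\mathbb E R(z(A,\omega))$.

We call $\rho_R$ the *gap* of $R$. By Theorem 1, any convex function $K$ with $K\le f\le\rho K$ has $\rho\ge\rho_H$.

The main step of the proof shows that several idle and waiting periods never save more together than they do separately. Let $e_i$ be the unit vectors, with $e_{n+1}=0$.

**Lemma 1.** Let $I,W$ be the true idle and waiting times of $z$, and put $z^j=I_je_j+W_j(e_{j+1}-e_j)$. Then $R(z)\ge\sum_jR(z^j)$.

**Proof.** Choose a subgradient $y^j$ of $R$ at $z^j$, so that $R(z^j)=y^j\cdot z^j-R^*(y^j)$. We merge these vectors into one dual solution. Put

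$$\alpha_i^j=(y_i^j)^+,\qquad \beta_i^j=(y_{i+1}^j-y_i^j)^+,\qquad \alpha_i=\max_j\alpha_i^j,\qquad\beta_i=\max_j\beta_i^j.$$

Since $\alpha^j_{i+1}\le\alpha_i^j+\beta_i^j$ for every $j$, we have

$$\alpha_{i+1}\le\alpha_i+\beta_i,\qquad i=1,\dots,n, \tag{7}$$

where $\alpha_{n+1}=0$. This is condition (1) for the linear rates $\alpha,\beta$.

Starting from $y_{n+1}=0$, set $y_i=\alpha_i$ if $W_i=0$, and $y_i=y_{i+1}-\beta_i$ otherwise. Backward induction using (7) gives $y_i\le\alpha_i$ and $y_{i+1}-y_i\le\beta_i$ for all $i$. Because $I_iW_i=0$, identity (3) yields

$$y\cdot z=\sum_i(\alpha_iI_i+\beta_iW_i)\ge\sum_jy^j\cdot z^j.$$

The conjugates $u_i^*,o_i^*$ are non-decreasing and vanish on $(-\infty,0]$. Hence, for either form of $\kappa_i$ in (5),

$$R^*(y)\le\sum_i\kappa_i(\alpha_i,\beta_i)\le\sum_i\sum_j\kappa_i(\alpha_i^j,\beta_i^j)=\sum_jR^*(y^j).$$

The lemma follows from $R(z)\ge y\cdot z-R^*(y)$. □

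**Proof of Theorem 2.** We first evaluate $R$ on a single period of length $x\ge0$.

For the slack $x(e_{i+1}-e_i)$, every solution of (2) has $W_i\ge x$, and one solution has $W_i=x$ and all other variables zero. So $R$ takes the value $o_i^{**}(x)$, while $f$ takes the value $o_i(x)$.

For the slack $xe_i$, each sequence in (6) gives a solution of (2), with $W_j=d_j$ for $j<i$ and $W_j=0$ otherwise. Conversely, given any solution of (2), put $d_j=\min(W_j,x)$ for $j<i$. Then $0\le d_j-d_{j-1}\le I_j$ and $x-d_{i-1}\le I_i$. Since each $k_j$ is nonnegative and non-decreasing, $R(xe_i)=\hat u_i(x)$. Also $f(xe_i)=u_i(x)$.

These values show that $\sup f/R\ge\rho_R$. Each $z^j$ in Lemma 1 is of one of the two kinds, so if $\rho_R$ is finite,

$$f(z)=\sum_jf(z^j)\le\rho_R\sum_jR(z^j)\le\rho_RR(z).$$

This proves the first assertion and the upper bound in the second.

For the lower bound, fix $z\ne0$ and a large $M$. Let the durations be $M\mathbf 1$ with probability $1-\delta$ and $M\mathbf 1-z$ with probability $\delta$. A schedule with slack $\xi$ in the first scenario costs $(1-\delta)f(\xi)+\delta f(\xi+z)$. The choice $\xi=0$ bounds the relaxed optimum by $\delta R(z)$ and OPT by $\delta f(z)$.

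Every schedule at least as good as $\xi=0$ has $f(\xi)\le\delta f(z)/(1-\delta)$. Since the costs are positive and non-decreasing, such $\xi$ tend uniformly to 0 as $\delta\to0$. Continuity of $f$ gives $\mathrm{OPT}/\delta\to f(z)$. Taking the supremum over $z$ completes the proof. □

**Corollary 1.** If $\rho_R<\infty$, every minimizer of $\mathbb ER(z(A,\omega))$ costs at most $\rho_R\,\mathrm{OPT}$. For piecewise linear costs, a minimizer can be found by a linear program of polynomial size.

**Proof.** The guarantee follows from $R\le f\le\rho_RR$. For piecewise linear costs, the epigraph of $c_i$ is a polyhedron with explicit generators: one point for the origin and for each break point of $u_i$ and $o_i$, one ray for each of their last pieces, and the vertical ray. We use these representations and impose (2) in each scenario. The case of $F$ is the usual linear program for convex piecewise linear costs. □

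We next evaluate the gap for three families of costs.

**Proposition 1.**

(a) If $u_i(x)=a_ix$ and $o_i(x)=b_ix$, then
$$\rho_H=\rho_F=\max_{j\le i}\frac{a_i}{a_j+b_j+\dots+b_{i-1}},$$
where the denominator is $a_i$ for $j=i$.

(b) If all jobs share convex piecewise linear costs $u,o$, then
$$\rho_H\le\rho_F\le\max\{1,\ \bar u/(\underline u+\underline o)\}.$$

(c) If all jobs share the power costs in (4), then
$$\rho_H=\Big(\sum_{j=0}^{n-1}(1+r)^{-js/(s-1)}\Big)^{s-1}.$$

(d) If $u_i(x)=o_i(x)=x^2$ for all $i$, then $\rho_H=\frac43(1-4^{-n})$. For $n=1,2,\dots$, the gap $\rho_F$ takes the values $1,\frac32,\frac85,\frac{21}{13},\dots$, which increase to $(1+\sqrt5)/2$.

By (d), minimizing $\mathbb E\sum_i(I_i+W_i)^2$ subject to (2) gives a 4/3-approximation for squared costs, whatever the dependence among the durations. This is a convex quadratic program, so it is solvable in polynomial time.

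**Proof of Proposition 1.** (a) Both relaxations have $k_i(v,w)=a_iv+b_iw$. In (6), each unit of idle time placed after job $j\le i$ costs $a_j+b_j+\dots+b_{i-1}$.

(b) Theorem 1 gives $F\le H$. For $F$, the objective of (6) is at least $u(x-d_{i-1})+(\underline u+\underline o)d_{i-1}$, whereas $u(x)\le u(x-d_{i-1})+\bar u\,d_{i-1}$.

(c) Put $t_j=(1+r)d_j-d_{j-1}$ for $j<i$, and $t_i=x-d_{i-1}$. The objective of (6) is $a\sum_{j\le i} t_j^s$. With $\lambda_j=(1+r)^{j-i}$, telescoping gives $\sum_{j\le i}\lambda_jt_j=x$. By Hölder's inequality,

$$\sum_{j\le i}t_j^s\ge x^s\Big(\sum_{j\le i}\lambda_j^{s/(s-1)}\Big)^{1-s}.$$

Equality holds when $t_j$ is proportional to $\lambda_j^{1/(s-1)}$. These $t_j$ are positive and increasing. By induction, $d_j=(t_j+d_{j-1})/(1+r)$ is then increasing, and $d_{i-1}=x-t_i\le x$. So the bound is attained in (6). The ratio $u_i/\hat u_i$ is largest at $i=n$.

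(d) The value of $\rho_H$ follows from (c). For $F$ and $i\ge2$, formula (6) gives

$$\hat u_i(x)=\min_{0\le d\le x}\{(x-d)^2+d^2+\hat u_{i-1}(d)\}.$$

Hence $\hat u_i(x)=x^2/q_i$, where $q_1=1$ and $q_i=1+1/(1+1/q_{i-1})$. These are the increasing continued fraction convergents of the golden ratio. □

## 4 The Limits of Polynomial Time Algorithms

Theorem 1 limits only convex substitutes for $f$. The next two results concern all algorithms.

**Theorem 3.** Fix a rational $\rho>1$ and $\epsilon\in(0,\rho-1)$. It is NP-hard to approximate (P) within $\rho-\epsilon$ on instances with $\rho_H\le\rho_F\le\rho$. This holds for linear costs that may depend on the job. It also holds when all jobs share a fixed pair of convex costs with two pieces each, chosen according to $\rho$ and $\epsilon$.

**Theorem 4.** Fix convex piecewise linear functions $u,o$, neither identically zero, and let all jobs have these costs.

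(a) If $\underline u+\underline o\ge\bar u$, then (P) is solvable in polynomial time.

(b) If $0<\underline u+\underline o<\bar u$, then (P) is NP-hard, and it can be approximated within $\bar u/(\underline u+\underline o)$ in polynomial time.

(c) If $\underline u+\underline o=0$, then it is NP-hard to approximate (P) within any constant factor.

Part (a) is the case (1) of Ge et al. Part (c) is the case of a grace period for both idling and waiting.

Our reductions share one system of coordinates. Describe a scenario by *heights* $h_0=0,h_1,\dots,h_n$, with durations $p_i=M-h_i+h_{i-1}$ for a common large $M$. Describe a schedule by $x_i=A_{i+1}-iM$, so that $x_0=0$. Put $t=x+h$. Then $z_i=t_i-t_{i-1}$, and the *earliness* of job $i$ is

$$D_i:=I_i-W_i=t_i-\max_{0\le j<i}t_j. \tag{8}$$

A scenario can equally be specified by its earliness values at $x=0$, which may be chosen freely. We give scenarios nonnegative weights, to be normalized at the end.

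We use the following result.

**Lemma 2** (Feldman et al. [2012], Theorem 1.1). For every constant $\delta>0$, the following task is NP-hard. Given labeled points of a Boolean cube, a fraction $1-\delta$ of which are classified correctly by some conjunction of literals, find a halfspace that classifies a fraction $\frac12+\delta$ correctly.

**Lemma 3.** Fix convex piecewise linear costs $u,o$ for jobs $1,\dots,n-1$ and $U,O$ for job $n$, with $O\not\equiv0$. Let $T>0$ and $\sigma\ge0$ be rational, and suppose $o$ vanishes on $[0,2T]$. If $\gamma\ge1$ satisfies

$$\gamma\,(U(\sigma)+\underline uT)<U(\sigma+T),$$

then it is NP-hard to approximate (P) within $\gamma$.

**Proof.** Take an instance of Lemma 2, with $\delta$ to be chosen. Flip the labels, number the literals $1,\dots,m$, and replace each point by the nonempty set $S$ of literals that it satisfies. Say that $J\subseteq\{1,\dots,m\}$ *accepts* $S$ if $S\cap J\ne\emptyset$. Some $J^*$ errs on at most a fraction $\delta$ of the examples. It suffices to find a $J$ with error at most $\frac12-\delta$, since the points that it rejects form a halfspace. We may assume that the fraction of positive examples is at most $\frac12+\delta$, as otherwise we can accept everything.

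*Construction.* Let $[0,b]$ be the zero set of $O$. Fix a rational $\eta\in(0,T)$ with $\gamma(U(\sigma)+\underline uT)<U(\sigma+T-\eta)$, and put $\theta=O(b+\eta)/U(\sigma+T-\eta)>0$. Let $L=\lceil T\rceil$, so that $u$ is linear on $[0,T/L]$. Take $n=mL+1$ and divide $1,\dots,n-1$ into consecutive blocks $B_1,\dots,B_m$ of size $L$.

Each of the $N$ examples $S$ gives one scenario. For $i\in B_k$, its height $h_i$ is 0 if $k\in S$ and $-T$ otherwise. A positive example has $h_n=\sigma+T$ and weight $\theta/N$. A negative example has $h_n=-b$ and weight $1/N$.

*A cheap schedule.* On each block $B_k$ with $k\in J^*$, let $x$ take the values $T/L,2T/L,\dots,T$. Set all other coordinates to zero. Then $|t_i|\le T$ for $i<n$, so the overage costs of these jobs vanish.

If $J^*$ rejects $S$, the running maximum of $t$ stays at 0 before index $n$. If $J^*$ accepts $S$, it climbs to $T$ in $L$ equal steps, at an underage cost of $\underline uT$. Thus a correctly classified positive example costs $U(\sigma)+\underline uT$, and a correctly classified negative example costs zero. Every other example has bounded cost. For a constant $K$ independent of $\delta$ and of the examples,

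$$\mathrm{OPT}\le\theta\big[(\tfrac12+\delta)(U(\sigma)+\underline uT)+K\delta\big].$$

*Decoding a schedule.* Given any $x$, accept $S$ when $\max_{0\le i<n}t_i>x_n+\eta$. If $x_n+\eta<0$, or if $x_i-T>x_n+\eta$ for some $1\le i<n$, this rule accepts everything. Otherwise it is the rule of the set

$$J=\{k: x_i>x_n+\eta\text{ for some }i\in B_k\}.$$

By (8), an accepted negative example has $W_n>b+\eta$, and a rejected positive example has $I_n\ge\sigma+T-\eta$. So the cost of $x$ is at least $\theta\,U(\sigma+T-\eta)$ times the error of the rule. A $\gamma$-approximate schedule therefore yields error at most

$$\frac{\gamma\big[(\frac12+\delta)(U(\sigma)+\underline uT)+K\delta\big]}{U(\sigma+T-\eta)}.$$

This is at most $\frac12-\delta$ when $\delta$ is a small enough constant. □

**Proof of Theorem 3.** For linear costs, take $u(x)=x$, $o\equiv0$, $U(x)=\rho x$ and $O(x)=x$. The gap is $\rho$ by Proposition 1(a). Apply Lemma 3 with $\sigma=0$ and $T=1$.

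For shared costs, take an integer $T>(\rho-1)/\epsilon$ and let

$$u(x)=U(x)=x+(\rho-1)(x-1)^+,\qquad o(x)=O(x)=(x-2T)^+.$$

The gap is at most $\rho$ by Proposition 1(b). Since $u(T)/T=\rho-(\rho-1)/T>\rho-\epsilon$, Lemma 3 applies with $\sigma=0$. □

**Proof of Theorem 4.** The algorithmic claims follow from Corollary 1 and Proposition 1(b).

Suppose first that $\underline o=0$, so that $o$ vanishes on $[0,1]$. Apply Lemma 3 with $(U,O)=(u,o)$ and $T=\frac12$. In case (c), let $\sigma$ be the largest zero of $u$, so that every $\gamma$ is allowed. In case (b), let $\sigma$ be the last break point of $u$. Then $u(\sigma+T)=u(\sigma)+\bar uT>u(\sigma)+\underline uT$, so some $\gamma>1$ is allowed.

It remains to prove NP-hardness when $\underline o>0$ and $\bar u>\underline u+\underline o$. We reduce from the following question: given integer weights $w_{jk}$ on the pairs of $\{0,\dots,n-1\}$, is there a cut of negative weight?

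This question is NP-hard. To test whether an $m$-vertex graph has a cut of more than $K$ edges, give its edges weight $-1$ and add two terminals. Join each terminal to every original vertex with weight $m$, and join the terminals with weight $K-m^2$. A cut that separates the terminals has weight $K$ minus the number of graph edges cut. Every other cut has nonnegative weight.

Put $\Psi(x)=\sum_{j<k}w_{jk}|x_j-x_k|$. This is the integral of the weights of the threshold cuts of $x$. So $\Psi\ge0$ if there is no negative cut, and otherwise $\Psi$ takes negative values arbitrarily close to 0. We build an instance whose cost reproduces $\Psi$ near 0.

Let $Q=\{x:\|x\|_\infty\le\frac1{10}\}$. On $Q$, each earliness differs from its value at $x=0$ by at most $\frac15$. Let $\Lambda$ be the last break point of $u$ plus $\frac12$, and write $\xi_i=x_i-x_{i-1}$. Scenarios below are specified by their earliness values at $x=0$.

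*Step 1: pair terms.* For $j<k\le n-1$, set $D_j=\Lambda$ if $j\ge1$, and set $D_i=-\frac12$ for $i\notin\{j,k,k+1\}$. On $Q$, the maximum of $t$ before index $k$ is then $t_j$. We complete the scenario in one of two ways.

- Let $D_k\ge1$ be a point where the slope of $u$ increases, and let $D_{k+1}=-\frac12$. On $Q$, the cost is an affine function plus a positive multiple of $|x_k-x_j|$.
- Let $D_k=0$ and $D_{k+1}=\Lambda$. Writing $d=x_k-x_j$, the earliness of job $k$ at $x$ is $d$, and that of job $k+1$ is $\Lambda+x_{k+1}-x_j-d^+$. On $Q$, the cost is an affine function plus $\underline ud^++\underline o(-d)^+-\bar ud^+$. Hence it is an affine function minus $\frac12(\bar u-\underline u-\underline o)|d|$.

With suitable nonnegative weights, these scenarios have total cost $\Psi$ plus an affine function on $Q$.

*Step 2: cancelling the linear part.* For $\alpha,\beta>0$, the polytope

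$$Y(\alpha,\beta)=\{y\in\mathbb R^n: y_i\le\alpha,\ y_{i+1}-y_i\le\beta,\ i=1,\dots,n\}$$

has 0 in its interior. The two constraints of index $i$ cannot both be tight, since that would give $y_{i+1}>\alpha$. So at a vertex $y$, exactly one is tight for each $i$. Say that a slack vector *follows* $y$ if $D_i>0$ when $y_i=\alpha$, and $D_i<0$ otherwise. By (3),

$$y\cdot z\le\sum_i(\alpha I_i+\beta W_i),\quad\text{with equality if $z$ follows $y$.} \tag{9}$$

For a vertex $y$ of $Y(\bar u,\underline o)$, take the scenario that follows $y$ with earliness values in $\{\Lambda,-\frac12\}$. Its cost on $Q$ is a constant plus $y\cdot\xi$.

A rational point of an explicitly given polytope in $\mathbb R^n$ can be written as a convex combination of at most $n+1$ vertices in polynomial time (Grötschel et al. [1988]). After scaling, this expresses any rational vector as a nonnegative combination of vertices of $Y(\bar u,\underline o)$. We can therefore cancel the linear part from Step 1. The resulting weighted cost $g_1$ is nonnegative everywhere and equals $g_1(0)+\Psi$ on $Q$.

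*Step 3: confining the schedule.* We construct a weighted cost $g_2$ that is minimal at 0, is constant near 0, and is at least $g_2(0)+\tau$ outside $Q$, for an explicit $\tau>0$.

Suppose $\underline u>0$. Put $\mu=\min(\underline u,\underline o)$ and $\eta=\mu/(40n(\underline u+\underline o))$. Write 0 as a convex combination of vertices of $Y(\underline u,\underline o)$. With the same coefficients as weights, take the scenarios that follow these vertices with earliness values $\pm\eta$.

By (9) and convexity of the costs, each scenario costs at least $y\cdot z$ for its vertex $y$, with equality near $x=0$. The weighted sum of these lower bounds does not depend on $x$. This gives the first two properties. Next, $t_k=\sum_{i\le k}I_i-W_k$, so each scenario has $|h_k|\le n\eta$ and costs at least $\mu|t_k|$ for every $k$. Outside $Q$ we obtain $g_2\ge\mu(\frac1{10}-n\eta)$, while $g_2(0)\le\mu/40$. Thus $\tau=\mu/20$ works.

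Suppose instead that $\underline u=0$. Let $a\ge1$ be the largest zero of $u$, and put $\eta=1/(40n)$. Take two scenarios of weight 1, with slacks $z_i=\eta+\xi_i$ and $z_i=a-\eta+\xi_i$. Both cost zero when all $|\xi_i|\le\eta$. Outside $Q$, some $|\xi_i|$ exceeds $4\eta$. By (2), either $W_i>3\eta$ in the first scenario, or $I_i+W_{i-1}>a+3\eta$ in the second. Thus $\tau=\min\{u(a+\eta),o(\eta)\}$ works.

Finally, let $g=g_1+(1+g_1(0)/\tau)g_2$. Outside $Q$ we have $g>g(0)$. On $Q$ we have $g-g(0)\ge\Psi$, with equality near 0. Hence $\inf g<g(0)$ if and only if there is a negative cut. The whole construction takes polynomial time. □

In case (c), one may still ask whether some schedule respects both grace periods in every scenario. We relate this to the *max-atom problem*, which asks whether a system of inequalities $v_k\le\max(v_i,v_j)+c$, with integer constants $c$ in binary, has a solution. That problem is polynomial-time equivalent to deciding the winner of a mean-payoff game (Möhring et al. [2004], Atserias and Maneva [2010]).

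**Theorem 5.** For every pair of costs in Theorem 4(c), deciding whether $\mathrm{OPT}=0$ is polynomial-time equivalent to the max-atom problem.

**Proof.** Let $[0,a]$ and $[0,b]$ be the zero sets of $u$ and $o$. The objective is piecewise linear and nonnegative, so its infimum is attained. By (8), a schedule has cost zero exactly when, in every scenario and for every $i\ge1$,

$$x_i\le\max_{j<i}(x_j+h_j-h_i+a)\qquad\text{and}\qquad x_j\le x_i+h_i-h_j+b\quad(j<i).$$

This system is invariant under translation, so the requirement $x_0=0$ can be dropped. Clearing denominators and splitting the maxima with auxiliary variables gives a max-atom system.

Conversely, take a max-atom system with $m$ variables and constants $|c|\le K$, where $K\ge1$. If it is solvable, it has a solution in $[0,mK]^m$, because any distance larger than $K$ between consecutive sorted values can be shrunk to $K$ without violating an inequality. Put $n=2m$, $\lambda=\min(a,b)/2$ and $\eta=\lambda/n$. Scale the system so that $mK=\eta$. Use the following scenarios, in which unspecified heights are zero.

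1. One with $h_i=i(a-\eta)$ for all $i$, and one with $h_i=-b$ for all $i\ge1$.
2. For each variable $v_k$, one with $h_k=\lambda$ and $h_{m+k}=\lambda-b$.
3. For each inequality $v_k\le\max(v_i,v_j)+c$, one with $h_i=h_j=\lambda$ and $h_l=\lambda+a-c$ for all $l\ge m+k$.

Suppose $x$ has cost zero. The first two scenarios force $0\le x_i\le i\eta\le\lambda$. Type 2 forces $x_k\le x_{m+k}$. In type 3, the maximum before index $m+k$ is $\lambda+\max(x_i,x_j)$, so $x_{m+k}\le\max(x_i,x_j)+c$. Hence $(x_1,\dots,x_m)$ solves the system.

Now let $v\in[0,\eta]^m$ be a solution, and set $x_k=x_{m+k}=v_k$. Each earliness is within $\eta$ of its value at $x=0$. In the two scenarios of type 1, it lies in $[a-2\eta,a]$ and $[-b,\eta-b]$, respectively. In types 2 and 3, it has absolute value at most $\lambda+\eta\le\min(a,b)$ except at index $m+k$. There it equals $-b$ in type 2 and lies in $[a-2\eta,a]$ in type 3. So $x$ has cost zero. □

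## 5 Final Remarks

The loss of each relaxation studied here is decided by a single idle or waiting period. As a guarantee in terms of the gap, Corollary 1 cannot be improved unless P = NP. For shared convex piecewise linear costs, condition (1) is necessary as well as sufficient for a polynomial algorithm on listed scenarios, under the same hypothesis.

Theorem 5 also transfers algorithms for games to scheduling. The preprint of OpenAI [2026] gives a quasi-polynomial algorithm for mean-payoff games, and arXiv:2612.09645 announces strongly polynomial bounds. These would yield quasi-polynomial and polynomial time zero-cost tests, respectively. None of our proofs depends on them.

The results have two limits. First, the algorithms need listed scenarios, and the hard instances use correlated durations, so we make no complexity claim about independent durations given by their marginals. Second, the instances of Theorem 3 allow some waiting free of charge, and the theorem does not say that the gap is the approximation threshold of each individual cost pair. For squared costs we have shown that 4/3 is the best gap, uniformly in $n$, of a convex substitute for $f$. We have not ruled out a better ratio by other methods.

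## References

A. Atserias and E. Maneva. Mean-payoff games and propositional proofs. *ICALP*, 2010.

M. A. Begen and M. Queyranne. Appointment scheduling with discrete random durations. *Mathematics of Operations Research*, 36(2), 2011.

S. Ceria and J. Soares. Convex programming for disjunctive convex optimization. *Mathematical Programming*, 86, 1999.

B. Denton and D. Gupta. A sequential bounding approach for optimal appointment scheduling. *IIE Transactions*, 35(11), 2003.

*Explicit strongly polynomial bounds for mean-payoff and parity games.* Preprint, arXiv:2612.09645, 2026.

V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM Journal on Computing*, 41(6), 2012. arXiv:1012.0729.

D. Ge, G. Wan, Z. Wang, and J. Zhang. Convex relaxation approach to appointment scheduling with piecewise linear cost functions. Manuscript, 2011.

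M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

M. Jafarnia-Jahromi and R. Jain. Non-indexability of the stochastic appointment scheduling problem. Preprint, arXiv:1708.06398, 2017.

B. Kemper, C. A. J. Klaassen, and M. Mandjes. Optimized appointment scheduling. *European Journal of Operational Research*, 239(1), 2014.

H.-Y. Mak, Y. Rong, and J. Zhang. Appointment scheduling with limited distributional information. *Management Science*, 61(2), 2015.

R. H. Möhring, M. Skutella, and F. Stork. Scheduling with AND/OR precedence constraints. *SIAM Journal on Computing*, 33(2), 2004.

OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math, 2026.

A. S. Schulz and R. Udwani. Robust appointment scheduling with heterogeneous costs. *APPROX/RANDOM*, 2019. Full version: arXiv:2611.01478.
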